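# Possibly Nonstationary Cross-Validation: A Short Proof of Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bandi, Corradi and Wilhelm (2016) state that the cross-validated bandwidth of a kernel autoregression is optimal for the average squared error when the data form a β-recurrent Markov chain. We give a short, self-contained proof. We observe the chain only at its visits to a compact interval and telescope the estimator along a binary partition of those visits. One elementary deviation inequality then controls the cross term and bounds the loss from below. Split chains, moment bounds for quadratic forms and the index β play no role. The argument yields almost sure convergence for Harris recurrent chains whose innovations have a moment of any order above two.

*Keywords:* Bandwidth Selection, Recurrence, Algorithmic Stability.

## 1 Introduction

Kernel regression does not require stationarity. It is enough that the process keeps returning to the region of interest (Yakowitz (1989), Karlsen and Tjøstheim (2001)). A suitable bandwidth, however, depends on the frequency of these returns, which is rarely known. This makes data-driven selection especially valuable for persistent series.

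Optimality of cross-validation goes back to Härdle and Marron (1985) for independent data. Härdle and Vieu (1992) and Kim and Cox (1996) treat mixing data, and Burman and Nolan (1992) treat stationary Markov processes. The extension to β-recurrent chains is Theorem 1 of Bandi, Corradi and Wilhelm (2016), henceforth BCW. Theirs is the only argument for the null recurrent case of which we are aware. It uses the split chain, growth rates for the number of regenerations, moment bounds for regeneration blocks, a linearization of the estimator, and Whittle's inequality conditionally on the design. The last step is delicate because, in an autoregression, the design determines the innovations.

This paper proves the same theorem without these tools. Two observations suffice. First, the chain watched only on a compact interval is uniformly ergodic, however long its excursions last. Second, deleting a block of observations barely moves a kernel estimate, since few of them lie near any given point. We therefore delete the sample in nested blocks of doubling length. Each change in the estimate is computed from data outside the preceding block, so its products with the innovations inside that block nearly cancel. The random denominator of the estimator is never expanded.

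The nested partition and the telescoping sum come from Bousquet, Klochkov and Zhivotovskiy (2020, Section 3.1). They build on Feldman and Vondrák (2019), from whom we also borrow the clamping of increments. Their inequalities concern independent data and worst-case stability, so we prove the version needed here. The division of the problem into a cross term, a lower bound and a comparison of estimators follows Härdle and Marron (1985) and BCW. Deleting blocks is familiar in cross-validation for dependent data (Chu and Marron (1991)), but here it is only a device of proof.

Section 2 describes the model. Section 3 states four lemmas and the theorem. Section 4 concludes. The proofs are in the appendix.

## 2 The Model

Consider
$$X_t=\mu(X_{t-1})+\sigma(X_{t-1})u_t,$$
where the $u_t$ are iid with mean zero and variance one, and are independent of $X_0$. Let $K$ be a kernel function.

**Assumption 1.**

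1. *$\{X_t\}$ is a Harris recurrent chain on $\mathbb R$ with a transition density.*
2. *Its invariant measure $\pi_s$ has a strictly positive, continuously differentiable density.*
3. *$K$ is a bounded density vanishing outside some $[-r,r]$, and $\int tK(t)\,dt=0$.*
4. *$\mu$ is twice continuously differentiable and $\sigma\ge 0$ is continuous.*

The Nadaraya-Watson estimator is
$$\hat\mu_h(x)=\frac{\sum_{i=2}^nX_iK((X_{i-1}-x)/h)}{\sum_{i=2}^nK((X_{i-1}-x)/h)},$$
and $\hat\mu_{j,h}$ omits $i=j$ from both sums. We set $0/0=0$.

Fix a compact set $\mathcal C$ of positive Lebesgue measure (a null set is almost surely never visited), and let $T_n(\mathcal C)=\sum_{i=1}^n1\{X_i\in\mathcal C\}$. For constants $\underline c,\overline c>0$ and $1/5<\overline\eta<\underline\eta<1$, put
$$H_n=\big[\underline c\,T_n(\mathcal C)^{-\underline\eta},\ \overline c\,T_n(\mathcal C)^{-\overline\eta}\big].$$
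The cross-validated bandwidth $\hat h_n$ is any minimizer over $H_n$ of
$$CV_n(h)=\frac1{T_n(\mathcal C)}\sum_{j=2}^n\big(X_j-\hat\mu_{j,h}(X_{j-1})\big)^21\{X_{j-1}\in\mathcal C\}.$$

## 3 Optimal Bandwidth for Conditional Mean Estimates

The loss is the average squared error
$$d_{A,h}(\hat\mu,\mu)=\frac1{T_n(\mathcal C)}\sum_{j=2}^n\big(\hat\mu_h(X_{j-1})-\mu(X_{j-1})\big)^21\{X_{j-1}\in\mathcal C\}.$$

**Assumption 2.**

1. *For every $\varepsilon\in(0,1]$, the class $\{K((\cdot-x)/h):x\in\mathcal C,\ 0<h\le1\}$ is covered by at most $c_1\varepsilon^{-c_2}$ brackets $\{f:f_-\le f\le f_+\}$ with $\int(f_+-f_-)\,d\pi_s\le\varepsilon$.*
2. *$E|u_t|^{2\kappa}<\infty$ for some $\kappa>1$.*

**Remark 1.** Assumptions 1 and 2 of BCW imply ours. A β-recurrent chain is Harris recurrent by definition. Their invariant density is positive on small sets, which cover $\mathbb R$ by their Assumption 1.4. Their moment exponent $\kappa$ is at least $1/\overline\eta>1$. We do not use their Assumptions 1.5 and 2.3, their lower bound on the transition density, or their restriction $1-2\underline\eta+\overline\eta>0$. □

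Let $D$ be a compact interval containing $\mathcal C+[-r,r]$, and let $t_1<t_2<\cdots$ be the times $t\ge1$ at which $X_t\in D$. Define
$$Z_k=X_{t_k},\qquad e_k=\sigma(Z_k)u_{t_k+1},\qquad W_k=(Z_k,e_k).$$
Let $\pi$ be the normalized restriction of $\pi_s$ to $D$. Let $\Pi$ be the law of $(Z,\sigma(Z)u)$, where $Z\sim\pi$ is independent of the innovation $u$.

**Lemma 1.** *Under Assumption 1, $\{W_k\}$ is a Markov chain with invariant law $\Pi$. There is $\rho<1$ such that its $l$-step transition law is within $O(\rho^l)$ of $\Pi$ in total variation, uniformly in the starting point. Moreover, $Z_1$ has a density, and so does $Z_{k+l}$ given $Z_k$ for $l\ge1$.*

Lemma 1 removes the nonstationarity. The law of $\{W_k\}$ is absolutely continuous with respect to that of its stationary, ergodic version. As we only prove almost sure statements, we may assume that $\{W_k\}$ is stationary.

Let $m$ be the number of $t_k\le n-1$, and let $M=\{k\le m:Z_k\in\mathcal C\}$. For $h\le1$, both criteria depend only on $W_1,\dots,W_m$, apart from their common normalization. Almost surely $m\to\infty$, and both $|M|/m$ and $T_n(\mathcal C)/m$ tend to $\pi(\mathcal C)>0$. Fix $a\in(1/5,\overline\eta)$ and $b\in(\underline\eta,1)$. Then $H_n\subset[m^{-b},m^{-a}]$ eventually. It therefore suffices to work on this interval along deterministic $m\to\infty$.

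From now on Assumptions 1 and 2 are in force. Asymptotic statements hold almost surely as $m\to\infty$, uniformly in bandwidths and indices. The symbols $\lesssim$ and $\gtrsim$ hide nonrandom constants. The letter $L$ denotes a fixed power of $\log m$ that may change from line to line. Put
$$\delta=\tfrac12\min\{a,1-b\},\qquad \gamma=\tfrac13\delta(1-1/\kappa).$$

*A grid of bandwidths.* Fix $x_0\in\mathcal C$ and take $\varepsilon=m^{-2}$ in Assumption 2.1. Assign each $h\in[m^{-b},m^{-a}]$ to a bracket containing $K((\cdot-x_0)/h)$. This gives polynomially many cells. Choose one point from each to form a grid $\mathcal G_m$.

For a given cell, let $\omega(t)$ be the larger of the bracket's widths at $x_0+t$ and $x_0-t$, capped at $\|K\|_\infty$ and set to zero for $|t|>r$. Then $\omega$ is even and, for $h,h'$ in the cell,
$$|K(t/h')-K(t/h)|\le\omega(t),\qquad\int\omega(t)\,dt\lesssim m^{-2}.\tag{1}$$
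Integrating in $t$ gives $|h'-h|\lesssim m^{-2}$, so $h'\le2h$.

*A tree of blocks.* For $h\in\mathcal G_m$ let $s=m^{-\delta}/h$, so that $m^\delta\le s\le m^b$. Bisect $\{1,\dots,m\}$ into two intervals, as evenly as possible, and repeat for $\lfloor\log_2(m/s)\rfloor$ generations in all. The leaves of this binary tree have lengths between $s/2$ and $3s$. Let $I_j$ be the leaf containing $j$. Complements are taken in $\{1,\dots,m\}$.

With $K_i(x)=K((Z_i-x)/h)$, define for an index set $A$
$$S_A=\sum_{i\in A}K_i(x),\qquad E_A=\sum_{i\in A}K_i(x)e_i,\qquad B_A=\sum_{i\in A}K_i(x)\big(\mu(Z_i)-\mu(x)\big).$$
Then $G_A(x)=1\{x\in\mathcal C\}(E_A+B_A)/S_A$ is the error of the estimator based on $A$, with $G_\emptyset=0$.

We compare three error vectors in $\mathbb R^m$, with Euclidean norm and inner product:
$$g_j(h)=G_{\{1,\dots,m\}}(Z_j),\qquad g_j^-(h)=G_{\{j\}^c}(Z_j),\qquad\tilde g_j(h)=G_{I_j^c}(Z_j).$$
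The last is defined only on the grid. Write $e=(e_1,\dots,e_m)$.

**Lemma 2.** *For $h\in\mathcal G_m$, $\langle e,\tilde g(h)\rangle=o(1/h)$.*

Lemma 2 bounds the cross term for the estimator that omits a whole leaf. The next lemma, proved by the same telescoping argument, shows that the loss dominates it.

**Lemma 3.** *For $h\in\mathcal G_m$, $\|\tilde g(h)\|^2\gtrsim1/h$.*

It remains to restore the omitted leaf and to leave the grid. One comparison does both.

**Lemma 4.** *Let $h'$ be in the cell of $h\in\mathcal G_m$, and write $\tilde g=\tilde g(h)$. Then*
$$\|g(h')-\tilde g\|+\|g^-(h')-\tilde g\|=o(\|\tilde g\|),\qquad\langle e,g^-(h')-\tilde g\rangle=o(\|\tilde g\|^2).$$

These lemmas give the main result.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\frac{d_{A,\hat h_n}(\hat\mu,\mu)}{\inf_{h\in H_n}d_{A,h}(\hat\mu,\mu)}\to1\qquad\text{almost surely.}$$

By Remark 1, this contains Theorem 1 of BCW, which asserts convergence in probability.

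## 4 Conclusions

Once time is counted in visits to a compact interval, the degree of recurrence has no bearing on the optimality of cross-validation. What matters is that kernel estimates are stable under the deletion of blocks. This gives BCW's main theorem with a stronger mode of convergence and weaker assumptions. Their separate result on the conditional variance is not treated here.

## A Proofs

**Proof of Lemma 1.** The existence of a transition density forces $\sigma>0$ and gives $u_t$ a density. It also implies that Lebesgue null sets are almost surely never entered, which proves the last claim.

Let $Q$ be the transition kernel of $\{Z_k\}$. The restriction of the invariant measure of a recurrent chain to a set of positive measure is invariant for the chain watched on that set (Meyn and Tweedie (2009), Theorem 10.0.1). Thus $\pi Q=\pi$.

Translations and dilations act continuously on $L^1$, so the law of $\mu(z)+\sigma(z)u$ is continuous in $z$ in total variation. The same holds for $Q(z,\cdot)$, which is obtained from that law by running the chain until it is in $D$. By the Arzelà-Ascoli theorem, $Q$ is a compact contraction on the bounded complex Borel functions with $\pi f=0$, under the supremum norm.

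Suppose $Qf=\lambda f$ in this space, with $|\lambda|=1$. Then $f$ is continuous and
$$\iint|f(y)-\lambda f(z)|^2Q(z,dy)\,\pi(dz)=\pi|f|^2-\pi|Qf|^2=0.$$
The inner integral is continuous in $z$, so it vanishes for every $z\in D$. For nearby $z$ and $z'$, the laws $Q(z,\cdot)$ and $Q(z',\cdot)$ overlap, whence $f(z)=f(z')$. Thus $f$ is constant on the interval $D$, and so $f=0$.

The nonzero spectrum of a compact operator consists of eigenvalues. Hence the spectral radius is below one, and $Q^l(z,\cdot)$ is within $O(\rho^l)$ of $\pi$ uniformly in $z$. The claims for $\{W_k\}$ follow because $W_k$ determines $X_{t_k+1}$, and each $u_{t_k+1}$ is independent of the path up to time $t_k$. Q.E.D.

The remaining proofs use four propositions. Call a subset of $\{1,\dots,m\}$ *simple* if it is a union of at most three intervals.

**Proposition 1.** *Let $A$ be simple. Let $f(z,e)$ be a function that may also depend, measurably, on $(W_i)_{i\in A^c}$. Suppose $\Pi f^2<\infty$, where $\Pi$ integrates over $(z,e)$ only. Then*
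$$\Big|\sum_{j\in A}f(W_j)-|A|\,\Pi f\Big|\le L\Big(\sum_{j\in A}f(W_j)^2+|A|\,\Pi f^2\Big)^{1/2},\tag{2}$$
*except on an event whose probability decays faster than every power of $m$, uniformly in $A$ and $f$.*

*Proof.* We use the classical devices of symmetrization and thinning. Let $\ell=\lceil\log^2m\rceil$.

First let $Y=(Y_1,\dots,Y_q)$ have iid coordinates, let $v^2=qEY_1^2$, and let $Y'$ be an independent copy. The differences $Y_j-Y_j'$ are symmetric. Hoeffding's inequality for random signs therefore gives
$$P\Big(\big|\textstyle\sum_j(Y_j-Y_j')\big|>\sqrt\ell\,\|Y-Y'\|\Big)\le2\exp(-\ell/2).$$
By Markov's inequality, with probability at least $1/2$ we have both $|\sum_jY_j'-qEY_1|\le2v$ and $\|Y'\|\le2v$. This event is independent of $Y$, so
$$P\Big(\big|\textstyle\sum_jY_j-qEY_1\big|>\sqrt\ell\,(\|Y\|+2v)+2v\Big)\le4\exp(-\ell/2).\tag{3}$$

It suffices to prove (2) when $A$ is an interval. Let $\Sigma$ denote the square root in (2). By the Cauchy-Schwarz inequality, the first and last $\ell$ indices of $A$ contribute at most $2\sqrt{2\ell}\,\Sigma$. Split the others into $\ell$ arithmetic progressions of step $\ell$.

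The data before $A$, the individual members of one progression, and the data after $A$ are separated by gaps of at least $\ell$. By Lemma 1, their joint law is within $O(m\rho^\ell)$ of the product of their marginals. Under the product law, (3) applies conditionally on the data outside $A$. Each progression thus contributes at most $5\sqrt\ell\,\Sigma$, except with probability $O(m\rho^\ell+\exp(-\ell/2))$. Sum over the progressions. Q.E.D.

If $0\le f\lesssim1$, then $f^2\lesssim f$, and (2) implies
$$\tfrac12|A|\,\Pi f-L\le\sum_{j\in A}f(W_j)\le2|A|\,\Pi f+L.\tag{4}$$
We use only polynomially many pairs $(A,f)$ for each $m$. By the Borel-Cantelli lemma, (2) and (4) almost surely hold for all of them once $m$ is large.

Define
$$\xi_i=1+|e_i|,\qquad w(A)=\sum_{i\in A}\xi_i^{2\kappa},\qquad N_A(x)=\#\{i\in A:|Z_i-x|\le2rh\}.$$
Then $w(A)\ge|A|$ and $S_A\lesssim N_A$. The ergodic theorem gives $w(\{1,\dots,m\})\lesssim m$.

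**Proposition 2.** *Let $h\in\mathcal G_m$, let $A$ be simple, and let $j\notin A$. At $x=Z_j$:*

*(i) $N_A\lesssim|A|h+L$. If $|A|\ge s/2$, then $N_A\lesssim h\sqrt{m|A|}$.*

*(ii) If $j\in M$ and $|A|\ge m/3$, then $S_A\gtrsim mh$ and $\sum_{i\in A}K_i(x)^2e_i^2\gtrsim mh$.*

*(iii) If $j\in M$ and $|A|\ge s/2$, then $B_A=o(\sqrt{|A|h})$ and $|E_A|+|B_A|\lesssim m^{-\gamma}\sqrt{w(A)}$.*

*Proof.* Since $j\notin A$, Proposition 1 allows $f$ to depend on $x$. On $D$, both $\sigma$ and the density of $\pi$ are bounded above and away from zero.

For (i), apply (4) to $1\{|z-x|\le2rh\}$, and note that $h\sqrt{ms}\ge m^{\delta/2}$ dominates $L$.

For (ii), apply (4) to $K((z-x)/h)^2\min\{1,e^2\}$, whose mean is of exact order $h$.

For (iii), the summands of $B_A$ are $O(h)$. Their $\Pi$-mean is $O(h^3)$, by Taylor's theorem and $\int tK(t)\,dt=0$. Since $a>1/5$, (2) gives
$$|B_A|\lesssim|A|h^3+Lh\sqrt{|A|}\le\sqrt{|A|h}\,\big(\sqrt{mh^5}+L\sqrt h\big)=o\big(\sqrt{|A|h}\big).$$
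The summands of $E_A$ have $\Pi$-mean zero, so (2) gives $E_A^2\le L\big(\sum_{i\in A}K_i(x)^2e_i^2+|A|h\big)$. By (i), $N_A/|A|\le Lm^{-\delta}$. Hölder's inequality then yields
$$\sum_{i\in A}K_i(x)^2e_i^2\lesssim N_A^{1-1/\kappa}w(A)^{1/\kappa}\le\Big(\frac{N_A}{|A|}\Big)^{1-1/\kappa}w(A)\le Lm^{-3\gamma}w(A).$$
As $|A|h\le m^{-3\gamma}w(A)$, both $E_A^2$ and $B_A^2$ are at most $Lm^{-3\gamma}w(A)$. Q.E.D.

The next proposition is the telescoping argument.

**Proposition 3.** *For each $h\in\mathcal G_m$ and each node $I$ of its tree, let $F_{I^c}$ be a function on $D$ determined by $(W_i)_{i\in I^c}$, with $F_\emptyset=0$. Suppose that, whenever $I$ and $J$ are siblings and $A=(I\cup J)^c$,*
$$\max_{j\in I}|F_{A\cup J}(Z_j)-F_A(Z_j)|\lesssim m^{-\gamma}\sqrt{w(J)}.\tag{5}$$
*Then $\sum_{j=1}^me_jF_{I_j^c}(Z_j)=o(m)$.*

*Proof.* Let $\tau$ be the bound in (5), including its constant. Let $\Delta_I$ be $F_{A\cup J}-F_A$ clamped to $[-\tau,\tau]$. By (5), clamping changes no value at the points $Z_j$, $j\in I$.

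The function $\Delta_I$ depends only on data outside $I$, and $f(z,e)=e\,\Delta_I(z)$ has $\Pi f=0$. Hence (2) gives
$$\Big|\sum_{j\in I}e_j\Delta_I(Z_j)\Big|\le L\tau\sqrt{w(I)}\le Lm^{-\gamma}w(I\cup J).$$
Telescoping from the root to the leaves,
$$\sum_{j=1}^me_jF_{I_j^c}(Z_j)=\sum_{I\ne\text{root}}\ \sum_{j\in I}e_j\Delta_I(Z_j).$$
Since $w$ is additive, each generation contributes at most $Lm^{1-\gamma}$. There are at most $\log_2m$ generations. Q.E.D.

The last proposition handles pairs that are close in both time and space.

**Proposition 4.** *For $h\in\mathcal G_m$,*
$$V:=\sum_{i\ne j,\ I_i=I_j}\xi_i\xi_j1\{|Z_i-Z_j|\le2rh\}=o(m).$$

*Proof.* A pair counted in $V$ has $|i-j|\le\min\{3s,m\}$, so $|i-j|^{1+\delta/2}|Z_i-Z_j|\le6rm^{-\delta/2}$. For any $\theta>0$ and all large $m$, it follows that $V\le2\sum_{j\le m}\zeta_j(\theta)$, where
$$\zeta_j(\theta)=\sum_{l\ge1}\xi_j\xi_{j+l}1\{|Z_{j+l}-Z_j|\le\theta l^{-1-\delta/2}\}.$$
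The sequence $\zeta_j(\theta)$ is stationary and does not involve $h$ or $m$.

Since $E(\xi_{1+l}\mid W_1,Z_{1+l})$ is bounded, Lemma 1 gives $E\zeta_1(1)\lesssim\sum_l(l^{-1-\delta/2}+\rho^l)<\infty$. Also $Z_{1+l}\ne Z_1$ almost surely, so $E\zeta_1(\theta)\to0$ as $\theta\downarrow0$ by dominated convergence. The ergodic theorem gives $\limsup_m\max_hV/m\le2E\zeta_1(\theta)$. Let $\theta\downarrow0$ along a sequence. Q.E.D.

**Proof of Lemma 2.** We verify (5) for $F_A=mh\,G_A$. Take $j\in I\cap M$, as there is nothing to prove for $j\notin M$. At $Z_j$,
$$G_{A\cup J}-G_A=\frac{E_J+B_J-S_JG_A}{S_{A\cup J}}.$$
The set $A\cup J$ has at least $m/3$ elements, and so does $A$ unless it is empty. Proposition 2 therefore gives $S_{A\cup J}\gtrsim mh$, $|E_J+B_J|\lesssim m^{-\gamma}\sqrt{w(J)}$, and
$$S_J|G_A|\lesssim h\sqrt{m|J|}\cdot\frac{m^{-\gamma}\sqrt m}{mh}\le m^{-\gamma}\sqrt{w(J)}.$$
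Thus (5) holds, and Proposition 3 yields $mh\langle e,\tilde g\rangle=o(m)$. Q.E.D.

**Proof of Lemma 3.** For $k\in M$, Proposition 2 gives $mh\lesssim S_{I_k^c}(Z_k)\lesssim mh$ and $B_{I_k^c}(Z_k)=o(\sqrt{mh})$. It therefore suffices to show that
$$\sum_{k\in M}E_{I_k^c}(Z_k)^2=\sum_{k\in M}\ \sum_{i,j\notin I_k}K_i(Z_k)K_j(Z_k)e_ie_j\gtrsim m^2h.$$

The terms with $i=j$ sum to $\gtrsim|M|mh\gtrsim m^2h$, by Proposition 2(ii).

For $i\ne j$ in the same leaf, the coefficient of $e_ie_j$ vanishes unless $|Z_i-Z_j|\le2rh$, and it is $\lesssim N_{I_j^c}(Z_j)\lesssim mh$. These terms total $O(mhV)=o(m^2h)$.

The terms with $I_i\ne I_j$ sum exactly to $mh\sum_je_jF_{I_j^c}(Z_j)$, where now
$$F_A(z)=\frac1{mh}\sum_{k\in A\cap M}K\Big(\frac{z-Z_k}h\Big)E_{A\setminus I_k}(Z_k).$$
This function depends only on the data in $A$. With $I,J,A$ as in (5) and $j\in I$,
$$mh\,(F_{A\cup J}-F_A)(Z_j)=\sum_{k\in A\cap M}K_j(Z_k)E_J(Z_k)+\sum_{k\in J\cap M}K_j(Z_k)E_{(A\cup J)\setminus I_k}(Z_k).$$
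Every index set of $E$ here is a simple union of leaves that excludes $k$. By Proposition 2, the absolute value of the right side is
$$\lesssim mh\cdot m^{-\gamma}\sqrt{w(J)}+h\sqrt{m|J|}\cdot m^{-\gamma}\sqrt m\lesssim mh\cdot m^{-\gamma}\sqrt{w(J)}.$$
Thus (5) holds. By Proposition 3, these terms also total $o(m^2h)$. Q.E.D.

**Proof of Lemma 4.** Define the symmetric matrix
$$d_{ij}=\begin{cases}\|K\|_\infty1\{|Z_i-Z_j|\le2rh\},&I_i=I_j,\\ \omega(Z_i-Z_j),&I_i\ne I_j.\end{cases}$$
We first show that
$$\max_j\sum_id_{ij}\le L,\qquad\sum_{i\ne j}d_{ij}\xi_i\xi_j=o(m).\tag{6}$$
For pairs in the same leaf, these bounds follow from Proposition 2(i) with $A=I_j\setminus\{j\}$ and from Proposition 4.

For the other pairs, put $q_j=\sum_{i\notin I_j}\omega(Z_i-Z_j)$. By (1) and (4), $q_j\le L$. With this value of $L$, apply (4) on a leaf $I$ to
$$f(z)=\min\Big\{1,\ L^{-1}\sum_{i\notin I}\omega(Z_i-z)\Big\},$$
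whose mean is $O(1/m)$. This gives $\sum_{j\in I}q_j\le L$, and hence $\sum_jq_j\le Lm/s\le Lm^{1-\delta}$. By symmetry and Hölder's inequality,
$$\sum_{I_i\ne I_j}d_{ij}\xi_i\xi_j\le\sum_j\xi_j^2q_j\le\Big(\sum_j\xi_j^{2\kappa}q_j\Big)^{1/\kappa}\Big(\sum_jq_j\Big)^{1-1/\kappa}\le Lm^{1-3\gamma}.$$
This proves (6).

Now fix $j\in M$. Let $\tilde k_{ij}$ be the kernel weights defining $\tilde g_j$. Let $k_{ij}$ be those defining $g_j^*$, which stands for either $g_j(h')$ or $g_j^-(h')$. By (1), $|k_{ij}-\tilde k_{ij}|\le d_{ij}$. Proposition 2(ii) and (6) then give $\sum_ik_{ij}\gtrsim mh$.

Put $R_{ij}=e_i+\mu(Z_i)-\mu(Z_j)$, so that $|R_{ij}|\lesssim\xi_i$ and $\sum_i\tilde k_{ij}(R_{ij}-\tilde g_j)=0$. Then
$$|g_j^*-\tilde g_j|=\frac{\big|\sum_i(k_{ij}-\tilde k_{ij})(R_{ij}-\tilde g_j)\big|}{\sum_ik_{ij}}\lesssim\frac{\sum_id_{ij}\xi_i+L|\tilde g_j|}{mh}.\tag{7}$$
For $g_j^-(h')$ the term $i=j$ can be omitted, since both of its weights vanish.

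A nonnegative symmetric matrix with row sums at most $L$ has operator norm at most $L$. Also $\|\xi\|\lesssim\sqrt m\lesssim\sqrt{mh}\,\|\tilde g\|$ by Lemma 3. Hence (6) and (7) give
$$\|g^*-\tilde g\|\le\frac{L(\|\xi\|+\|\tilde g\|)}{mh}\le\frac{L\|\tilde g\|}{\sqrt{mh}}$$
and
$$|\langle e,g^-(h')-\tilde g\rangle|\lesssim\frac{\sum_{i\ne j}d_{ij}\xi_i\xi_j+L\|\xi\|\,\|\tilde g\|}{mh}\le o(1/h)+\frac{L\|\tilde g\|^2}{\sqrt{mh}}.$$
Both claims follow from Lemma 3 and $mh\ge m^{1-b}$. Q.E.D.

**Proof of Theorem 1.** For $h\in H_n$,
$$T_n(\mathcal C)\,d_{A,h}(\hat\mu,\mu)=\|g(h)\|^2,\qquad T_n(\mathcal C)\,CV_n(h)=\sum_{j\in M}e_j^2-2\langle e,g^-(h)\rangle+\|g^-(h)\|^2.$$
Apply Lemmas 2–4 at the grid point in the cell of $h$. They show that, uniformly over $H_n$, $\|g(h)\|>0$ eventually and
$$T_n(\mathcal C)\,CV_n(h)=\sum_{j\in M}e_j^2+(1+o(1))\|g(h)\|^2.$$
The first term on the right is free of $h$. Thus $CV_n(\hat h_n)\le CV_n(h)$ implies $\|g(\hat h_n)\|^2\le(1+o(1))\|g(h)\|^2$, uniformly in $h\in H_n$. Taking the infimum over $h$ completes the proof. Q.E.D.
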